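# A Müntz theorem for radial functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many centers are needed for linear combinations of radial functions with arbitrary profiles to be dense in $L_p(\mathbf R^d)$, $d\ge2$. Prescribe the number of centers in each dyadic shell. For $2<p<\infty$ we prove that almost every such set of centers gives density if an explicit series diverges, and almost none does if it converges. For $p=2$, under a mild regularity assumption, the criterion is $\sum|a|^{1-d}=\infty$. The critical exponent of growth is found for all $1\le p<\infty$. Specially placed centers behave differently. For $d\ge3$, a fixed nonzero function in $L_2$ can be approximated using $n$ free centers outside the ball of radius $R\to\infty$ if $n/R\to\infty$, and cannot if $n\log R/R\to0$.

## 1. Introduction

Let $\mathcal A\subset\mathbf R^d$, $d\ge2$. Put
$$\mathcal R(\mathcal A)=\operatorname{span}\{g(|x-a|):\ a\in\mathcal A,\ g\in C_c(\mathbf R)\}.$$
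We call $\mathcal A$ *complete in* $L_p=L_p(\mathbf R^d)$ if $\mathcal R(\mathcal A)$ is dense there. Throughout, $1\le p<\infty$, $1/p+1/q=1$, and scalars are complex. The letters $c,C$ denote positive constants that may depend on $d$, $p$ and on parameters that have been fixed.

Maiorov [9] proved that sums of $n$ radial functions approximate the Sobolev class $W_2^r$ on the unit ball with error of exact order $n^{-r/(d-1)}$. After a dilation, this says that resolving unit detail in a ball of radius $R$ takes about $R^{d-1}$ centers. See [7] for later work of this kind on bounded domains. On the whole space no finite set is complete in $L_2$. The counterpart of Maiorov's question is therefore how fast the number of centers in the ball of radius $R$ must grow.

The problem of describing the centers that give density is due to Lin and Pinkus [8]. For locally uniform convergence, Agranovsky and Quinto [3] solved it in the plane. Growth plays no role there, since any set lying on no algebraic hypersurface gives density. For $L_p$, Agranovsky, Berenstein and Kuchment [2] showed that the boundary of a bounded domain is complete when $p\ge 2d/(d+1)$. We know of no earlier criterion for discrete sets.

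Müntz conditions are known for translates of one function [16], and random complete systems have been studied in the Fock space [6]. In those problems an annihilating functional is a holomorphic function, which can be built as a canonical product. Here one needs a family of solutions of Helmholtz equations with prescribed common zeros, and these solutions cannot be multiplied.

## 2. Main results

Let $R_j=2^j$ and $D_j=\{R_j\le|x|<2R_j\}$ for $j\ge1$, and let $D_0=\{|x|<2\}$. Fix nonnegative integers $N_1,N_2,\dots$. We consider sets $\mathcal A=\bigcup\mathcal A_j$, where $\mathcal A_j$ consists of $N_j$ points of $D_j$. *Almost every* refers to the product of normalized Lebesgue measures, so the points are independent and uniform in their shells. Define
$$\theta=\theta(p)=\begin{cases}d-1,&1\le p\le2,\\ 2d/p-1,&2\le p\le d,\\ (d-1)/(p-1),&p\ge d,\end{cases}\qquad \sigma_j=N_jR_j^{-\theta},$$
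and
$$S_p=\sum_j\sigma_j^{q/2}\quad(2\le p<d),\qquad S_p=\sum_j\sigma_j\quad(p\ge d).$$
For $p=2$ and for $p\ge d$ we have $S_p\asymp\sum_{a\in\mathcal A}|a|^{-(d-1)/(p-1)}$.

**Theorem 2.1.** *Let $d\ge2$.*

1. *Let $2<p<\infty$. Almost every $\mathcal A$ is complete in $L_p$ if $S_p=\infty$, and almost every $\mathcal A$ is incomplete if $S_p<\infty$.*
2. *The same holds for $p=2$, provided in the case $S_2<\infty$ that $j\sigma_j$ is bounded. This proviso is automatic when $\sigma_j$ is monotone.*
3. *Let $1\le p<2$. Almost every $\mathcal A$ is complete in $L_p$ if $\sigma_j\to\infty$. Almost every $\mathcal A$ is incomplete if $\sum\sigma_j<\infty$ and $j\sigma_j$ is bounded.*

**Consequence 2.2.** *Let $N_j\asymp R_j^\alpha$, $\alpha\ge0$. Almost every $\mathcal A$ is complete in $L_p$ if $\alpha>\theta(p)$, and incomplete if $\alpha<\theta(p)$. For $p\ge2$ and $\alpha=\theta(p)$, almost every $\mathcal A$ is complete.*

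By duality, these statements say when the spherical means about the points of $\mathcal A$ determine a function in $L_q$.

Thus Maiorov's exponent $d-1$ governs typical centers in $L_2$. For the best centers the exponent does not grow with the dimension. Let $\mathcal R_n(R)$ be the union of the spaces $\mathcal R(\mathcal A)$ over all sets of at most $n$ points with $|a|\ge R$.

**Theorem 2.3.** *Let $d\ge3$, $f\in L_2$, $R\to\infty$ and $n=n(R)$.*

1. *If $n/R\to\infty$, then $\operatorname{dist}(f,\mathcal R_n(R),L_2)\to0$.*
2. *If $n\log R/R\to0$, then $\operatorname{dist}(f,\mathcal R_n(R),L_2)\to\|f\|_2$.*

Part 2 applies to every individual function. It assumes neither separation of the centers nor bounds on the profiles.

**Theorem 2.4.**

1. *For each $d\ge3$ there is a set, complete in $L_2$, with $\sum_a(1+|a|)^{-\alpha}<\infty$ for all $\alpha>1$.*
2. *For each $0<\alpha<1$ there is $d_0$ such that, for $d\ge d_0$, no set with $\sum_a(1+|a|)^{-\alpha}<\infty$ is complete in $L_2$.*

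Part 1 shows that the word "almost" cannot be dropped from Theorem 2.1. We do not settle the case $p<2$, $\alpha=d-1$ of Consequence 2.2. We also do not know whether the proviso for $p=2$ can be removed, or whether $d_0=3$ suffices.

The proofs are arranged as follows. Section 3 passes to exponentials on the sphere. Section 4 proves completeness by the empirical method of Maurey (see [5]). Section 5 shows that the exponentials of a sparse random set are stably independent, once close points are grouped. Section 6 uses this to construct annihilators in $L_q$. Section 7 proves an inequality of Turán type on the sphere by means of commuting complex vector fields. It yields Theorem 2.3 and, in Section 8, Theorem 2.4.

## 3. Radial functions and exponentials on the sphere

Let $M_a$ be averaging over the rotations about $a$. It is a contraction in every $L_p$. By the Hahn–Banach theorem, $\mathcal A$ is incomplete in $L_p$ exactly when there is an *annihilator*, that is, a nonzero $\psi\in L_q$ with $M_a\psi=0$ for all $a\in\mathcal A$.

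Let $H=L_2(S^{d-1})$, with normalized measure. For $\lambda>0$ put
$$f_\lambda(\omega)=\hat f(\lambda\omega),\qquad e_a(\omega)=e^{-i\lambda a\cdot\omega},$$
where $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$. We suppress the dependence of $e_a$ on $\lambda$. Then
$$(M_af)_\lambda=\langle f_\lambda,e_a\rangle e_a.\tag{1}$$
Hence, for countable $\mathcal A$, the orthogonal projection of $L_2$ onto the closure of $\mathcal R(\mathcal A)$ acts on each $f_\lambda$ as the projection onto the closed span of the $e_a$.

Fix a compact interval $I\subset(0,\infty)$. For $\lambda\in I$ we have the classical estimates
$$|\langle e_x,e_y\rangle|\le C(1+|x-y|)^{-(d-1)/2},\tag{2}$$
$$\int_{|x-y|\le R}|\langle h,e_x\rangle|^2dx\le CR\|h\|^2,\qquad h\in H;\tag{3}$$
for the second see [1]. Let $a$ be uniform in $D_j$, and let $|v|\le1$. Then (3) and the Cauchy–Schwarz inequality give
$$\mathbf E|\langle h,e_a\rangle|^2\le CR_j^{1-d}\|h\|^2,\qquad \|\mathbf E\,v(a)\langle h,e_a\rangle e_a\|\le CR_j^{1-d}\|h\|.\tag{4}$$

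Let $\mathcal S_I$ consist of the Schwartz functions with $f_\lambda=0$ for $\lambda\notin I$. For an integer $m\ge0$ and $R\ge1$ put
$$\|f\|_{m,R}=\|(1+|x|/R)^mf\|_2.$$
Let $f_{\lambda,l}$ be the component of $f_\lambda$ in the spherical harmonics of degree $l$. Writing the Sobolev norm of $\hat f$ in polar coordinates gives, on $\mathcal S_I$,
$$\|f\|_{m,R}^2\asymp\sum_l\int_I\Big((l/R)^{2m}\|f_{\lambda,l}\|^2+\sum_{s\le m}R^{-2s}\|\partial_\lambda^sf_{\lambda,l}\|^2\Big)d\lambda.\tag{5}$$
For $1\le r\le2$ and $m\ge d$, Hölder's inequality gives
$$\|f\|_r\le CR^{d/r-d/2}\|f\|_{m,R}.\tag{6}$$

**Lemma 3.1.** *Let $f\in\mathcal S_I$, $R=R_j$, and*
$$U_f(x)=\sum_{s\le m}R^{-2s}\int_I|\partial_\lambda^s\langle f_\lambda,e_x\rangle|^2d\lambda.$$
*Then $\int_{|x|\le4R}U_f\le CR\|f\|_{m,R}^2$. For $a$ uniform in $D_j$,*
$$\mathbf E\|M_af\|_{m,R}^2\le CR^{1-d}\|f\|_{m,R}^2.$$

**Proof.** We have $\partial_\lambda^s\langle f_\lambda,e_x\rangle=\langle(\partial_\lambda+ix\cdot\omega)^sf_\lambda,e_x\rangle$. Expand in monomials of $x$ and apply (3) to each term. This proves the first estimate. Differentiating (1) gives $\|M_af\|_{m,R}^2\le CU_f(a)$, and the second follows. □

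## 4. Proof of completeness

Fix a nonnegative $w\in C_c^\infty(1,2)$ such that $w(|x|)$ has mean $1$ on $1\le|x|<2$. For $R=R_j$ and $a$ uniform in $D_j$, put
$$K_R=\mathbf E\,w(|a|/R)M_a.$$

**Lemma 4.1.** *The operator $K_R$ multiplies $f_{\lambda,l}$ by a number $\kappa_l(\lambda)$. On $I$ we have $|\partial_\lambda^s\kappa_l|\le C_sR^{1-d}$ for all $l$, and $\kappa_l\ge cR^{1-d}$ for $l+1\le cR$.*

**Proof.** Rotation invariance and the Funk–Hecke formula give
$$\kappa_l(\lambda)=c_d(\lambda R)^{-d}\int w\big(t/(\lambda R)\big)y(t)^2dt,\qquad y(t)=\sqrt t\,J_\nu(t),\quad \nu=l+d/2-1.$$
By (3), $\int_0^Ty^2\le CT$. This proves the upper bounds.

With $\mu=\nu^2-1/4$ we have $y''+(1-\mu/t^2)y=0$. The energy $y'^2+(1-\mu/t^2)y^2$ tends to $2/\pi$. For $t\ge2\nu+2$ its logarithmic derivative is $O(|\mu|t^{-3})$, so the energy is comparable to $1$ there. The equation then gives $\int_t^{t+1}y^2\ge c$, which proves the lower bound. □

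Consider functions with $f_\lambda=\chi(\lambda)Y$, where $\chi\in C_c^\infty(0,\infty)$ and $Y$ is a spherical harmonic. Countably many of them span a dense subspace of $L_p$ for $p>1$, and of the functions of integral zero for $p=1$. Radial functions may have nonzero integral. So it suffices to show that one such $f$ lies almost surely in the closure of $\mathcal R(\mathcal A)$. Fix $f$, and fix $I$ containing the support of $\chi$.

*The case $p\ge2$.* For large $j$ and $a\in\mathcal A_j$ put
$$Z_a=w(|a|/R_j)M_aK_{R_j}^{-1}f.$$
This function is radial about $a$, and $\mathbf EZ_a=f$. By Lemma 4.1, the functions $R_j^{1-d}K_{R_j}^{-1}f$ are bounded in the Schwartz space. Averaging them over spheres about $a$ gives
$$|Z_a(x)|\le C_M\big(1+\big||x-a|-|a|\big|\big)^{-M}\qquad\text{for every }M.$$
If $|x|\le8R_j$, the condition $||x-a|-|a||\le t$ confines $a$ to a slab of width $CtR_j/|x|$. If $|x|>8R_j$, then $|x-a|-|a|\ge|x|/2$. Consequently
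$$\|Z_a\|_p^p\le CR_j^{d-1},\qquad \mathbf E|Z_a(x)|^2\le C(1+|x|)^{-1}(1+|x|/R_j)^{-d}.$$

Take finitely many nonempty shells with large indices, and weights $t_j\ge0$ with sum $1$. Put $F=\sum_jt_jN_j^{-1}\sum_{a\in\mathcal A_j}Z_a$. Rosenthal's inequality [12] states that independent centered variables satisfy
$$\mathbf E\Big|\sum\xi_k\Big|^p\le C\sum\mathbf E|\xi_k|^p+C\Big(\sum\mathbf E|\xi_k|^2\Big)^{p/2}.$$
Apply it at each $x$ and integrate over the sets $D_i$. Since $2d/p-1\le\theta$, the second term contributes at most
$$C\sum_{i\ge0}\Big(\sum_jt_j^2\sigma_j^{-1}\,2^{(i-j)\theta}\min(1,2^{(j-i)d})\Big)^{p/2}.$$
As $0<\theta<d$, Young's inequality for sequences yields
$$\mathbf E\|F-f\|_p^p\le C\sum_jt_j^p\big(N_j^{1-p}R_j^{d-1}+\sigma_j^{-p/2}\big).\tag{7}$$

If $p\ge d$, put $b_j=\min(\sigma_j,1)$. If $p<d$, put $b_j=\sigma_j^{q/2}$ and discard the shells with $N_j<R_j$. These contribute a finite amount to $S_p$, because $\theta>1$. In both cases the bracket in (7) is at most $2b_j^{1-p}$.

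Choose $t_j$ proportional to $b_j$. Then (7) is at most $C(\sum b_j)^{1-p}$. When $S_p=\infty$ this can be made arbitrarily small. Hence $\operatorname{dist}(f,\mathcal R(\mathcal A),L_p)=0$ almost surely.

*The case $p<2$, $\sigma_j\to\infty$.* We approximate the error repeatedly, using the shells $j_i=j_0+ik$. Put $f^0=f$. At step $i\ge1$ write $j=j_i$ and $R=R_j$. Let $\Pi$ be the projection onto the degrees $l+1\le cR$ of Lemma 4.1, and put
$$f^i=f^{i-1}-N_j^{-1}\sum_{a\in\mathcal A_j}w(|a|/R)M_aK_R^{-1}\Pi f^{i-1}.$$
The conditional mean of $f^i$ is $(1-\Pi)f^{i-1}$. By (5),
$$\|(1-\Pi)f^{i-1}\|_{d,R}\le C2^{-kd}\|f^{i-1}\|_{d,2^{-k}R}.$$
Lemmas 3.1 and 4.1 bound the conditional variance, and we obtain
$$\mathbf E\|f^i\|_{d,R}^2\le C(2^{-2kd}+\sigma_j^{-1})\,\mathbf E\|f^{i-1}\|_{d,2^{-k}R}^2.$$
Choose $k$, and then $j_0$, so that the factor is always at most $2^{-kd-1}$. By (6), $\mathbf E\|f^i\|_p^2\le C2^{-i}$. Since $f-f^i$ is in the closure of $\mathcal R(\mathcal A)$, all the completeness statements of Theorem 2.1 are proved. □

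## 5. The Gram matrix of a random set of centers

In this section $\lambda\in[1,2]$. Fix a smooth radial $\varphi\ge0$ of integral $1$, supported in $|x|\le1/2$. Then $\hat\varphi\ge1/2$ on $|\xi|\le2$. Write $T_\lambda\nu=\int\nu(x)e_x\,dx$.

**Lemma 5.1.** *If $\nu$ is a linear combination of at most $d$ translates of $\varphi$, then $\|T_\lambda\nu\|\ge c\|\nu\|_2$.*

**Proof.** Any $d$ points lie in a hyperplane. After a rigid motion, $\hat\nu=F\hat\varphi$, where $F(\xi)=\sum_{k\le d}c_ke^{-ib_k\cdot\xi}$ depends on $d-1$ variables. Projecting the sphere onto these variables gives $\|T_\lambda\nu\|\ge c\|F\|_{L_2(B^{d-1})}$.

Let $\tau_yF=F(\cdot+y)$. The operator $\prod_k(1-e^{ib_k\cdot y}\tau_y)$ annihilates $F$, so
$$|F(\xi)|\le2^d\sum_{s=1}^d|F(\xi+sy)|.$$
Averaging over $|y|\le1/(2d)$ bounds $F$ on $|\xi|\le1/2$ by $C\|F\|_{L_2(B^{d-1})}$. Taking $y=-\xi/d$ and iterating gives $|F(\xi)|\le C(1+|\xi|)^C\|F\|_{L_2(B^{d-1})}$. The lemma follows because $\hat\varphi$ decays rapidly. □

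We need the following consequence of the matrix Freedman inequality [14]. Let $Z_k$ be adapted Hermitian matrices of order $n$, with $0\preceq Z_k\preceq b$ and $\sum\mathbf E_{k-1}Z_k\preceq\mu$. Then
$$\mathbf P\Big(\Big\|\sum Z_k\Big\|\ge2t\Big)\le ne^{-3t/(8b)},\qquad t\ge\mu.\tag{8}$$

Put $\varepsilon_j=N_jR_j^{1-d}$. Let $E$ be the union of the unit balls about the centers. Let $\mathcal N\subset L_2(E)$ be the span of the functions $\varphi(\cdot-a)$, $a\in\mathcal A$.

**Theorem 5.2.** *There is $\delta>0$ with the following property. Suppose that $N_j=0$ for $j<J$, that $\varepsilon_j\le\delta/j$, and that $\sum\varepsilon_j\le\delta$. Then, with probability tending to $1$ uniformly as $J\to\infty$:*

1. *each component of $E$ contains at most $d$ centers;*
2. *for all $\lambda\in[1,2]$, we have $\|T_\lambda\nu\|\le C\|\nu\|_2$ for compactly supported $\nu\in L_2(E)$, and $\|T_\lambda\nu\|\ge c\|\nu\|_2$ for $\nu\in\mathcal N$.*

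**Proof.** The constants below do not depend on $\delta$. Number the centers $a_1,a_2,\dots$ shell by shell, and put $\eta=1/(2d^2)$. For $l<k$ and $a_k\in D_j$, call $a_l$ and $a_k$ *neighbors* if $|a_k-a_l|\le R_j^\eta$. A *cluster* is a component of the resulting graph.

*Step 1: two geometric properties.* The probability that some ball of radius $dR_j^\eta$ centered in $D_j$ contains $d+1$ centers is at most
$$CR_j^{d-1}(R_j^{\eta d-1})^d=CR_j^{-1/2}.$$
So with probability tending to $1$ there is no such ball for any $j\ge J$. Then every cluster has at most $d$ points, which proves part 1.

For $a_k\in D_j$ and $i\le j$, the sum over the earlier non-neighbors $a_l\in D_i$ satisfies
$$\sum_l|a_k-a_l|^{1-d}\le C\delta\,i^{-1}2^{i-j}.\tag{9}$$
For $i\le j-2$ this follows from the bound on $N_i$. For $i=j-1,j$, condition on $a_k$. The terms are independent and at most $R_j^{-\eta}$, and their sum has mean at most $C\delta/j$. By Bernstein's inequality, (9) fails with probability at most $\exp(-c\delta R_j^\eta/j)$. Hence it holds for all $k$ with probability tending to $1$.

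*Step 2: distant pairs.* For $|z|\le2$ define a triangular matrix $\beta=\beta(\lambda,z)$ by
$$\beta_{kl}=\langle e_{a_l},e_{a_k+z}\rangle$$
if $l<k$ and the points are not neighbors, and by $\beta_{kl}=0$ otherwise. Let $\beta_k$ be its $k$th row.

Call $k$ *regular* if (9) holds for $k$, the points $a_1,\dots,a_{k-1}$ satisfy the ball condition of Step 1, and
$$\Big\|\sum_{l<k}y_le_{a_l}\Big\|^2\le(d+1)|y|^2\qquad\text{for all }y\text{ and all }\lambda\in[1,2].\tag{10}$$
Let $\tilde\beta_k=\beta_k$ for regular $k$, and $\tilde\beta_k=0$ otherwise.

Let $a_k\in D_j$. Apply (3) and (10) to the sum over all $l<k$, and then subtract the at most $d$ neighbors. This gives
$$\mathbf E_{k-1}|\tilde\beta_ky|^2\le C(R_j^{1-d}+R_j^{\eta d-d})|y|^2\le CR_j^{1-d}|y|^2.$$
Let $W_j$ be the diagonal matrix, indexed by the centers in the shells up to $j$, whose entry on $\mathcal A_i$ is $\varepsilon_j+\delta2^{(i-j)/2}$. For $a_k\in D_j$ put
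$$Z_k=W_j^{-1/2}\tilde\beta_k^*\tilde\beta_kW_j^{-1/2}.$$
Then $\sum\mathbf E_{k-1}Z_k\preceq C$. By (9),
$$\|Z_k\|\le C\sum_{i\le j}i^{-1}2^{(i-j)/2}\le C/j.$$

These matrices have order at most $R_j^d$. Apply (8), with $t$ a large constant, on an $R_j^{-4d}$-net of pairs $(\lambda,z)$. The entries of $\tilde\beta_k$ are $CR_j$-Lipschitz in $(\lambda,z)$. So, outside an event of probability $R_j^{-1}$,
$$\sum_{a_k\in D_j}\tilde\beta_k^*\tilde\beta_k\preceq CW_j+R_j^{-1}\qquad\text{for all }\lambda,z.$$
Summing over $j\ge J$ gives $\|\tilde\beta\|\le C\sqrt\delta\le1/2$, for small $\delta$ and large $J$.

On the events obtained so far, every $k$ is regular. Indeed, suppose that $1,\dots,k$ are regular. The diagonal and the neighbors contribute at most $d$ to the norm of the Gram matrix of $e_{a_1},\dots,e_{a_k}$. The other entries contribute at most $2\|\tilde\beta\|\le1$. Thus (10) holds for $k+1$. We conclude that
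$$\sup_{\lambda,z}\|\beta(\lambda,z)\|\le C\sqrt\delta.\tag{11}$$

*Step 3: conclusion.* Split $\nu\in L_2(E)$ into pieces $\nu_k$ with disjoint supports in the unit balls about the $a_k$. The pairs of non-neighbors contribute to $\|T_\lambda\nu\|^2$ the amount
$$2\operatorname{Re}\iint\sum_{k,l}\beta_{kl}(\lambda,y'-y)\,\nu_l(a_l+y)\overline{\nu_k(a_k+y')}\,dy\,dy'.$$
By (11) this is $O(\sqrt\delta)\|\nu\|_2^2$. By (2), the non-neighbors within the same cluster contribute $O(R_J^{-\eta/2})\|\nu\|_2^2$. Therefore
$$\|T_\lambda\nu\|^2=\sum_\Gamma\|T_\lambda\nu_\Gamma\|^2+O(\sqrt\delta+R_J^{-\eta/2})\|\nu\|_2^2,$$
where $\nu_\Gamma$ is the part of $\nu$ belonging to the cluster $\Gamma$. The upper bound in part 2 follows at once. The lower bound follows from Lemma 5.1 when $\delta$ is small. □

## 6. Construction of annihilators

Assume the hypothesis of one of the incompleteness statements of Theorem 2.1. In each case $\sum\varepsilon_j<\infty$ and $j\varepsilon_j$ is bounded. Dilating $\mathcal A$ by $2^J$ does not affect completeness. For large $J$, the dilated set satisfies the assumptions of Theorem 5.2, has $\sigma_j\le1$, and has $\sum\varepsilon_j$ as small as we wish. It therefore suffices to find an annihilator with probability tending to $1$ as $J\to\infty$.

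Let $\Omega_j$ be the event that the conclusions of Theorem 5.2 hold for the centers in the shells up to $j$. Let $P_j$ be the orthogonal projection onto the closed span of their radial functions. Fix a nonzero $\psi^0\in\mathcal S_{[1,2]}$ and define
$$\Delta_j=-\mathbf 1_{\Omega_j}P_j\psi^{j-1},\qquad \psi^j=\psi^{j-1}+\Delta_j.$$
Thus $\psi^j=(1-P_j)\psi^0$ on $\Omega_j$. In this section $\mathbf E_{j-1}$ is the expectation given the shells before the $j$th.

**Lemma 6.1.** *For every $m$,* $\ \mathbf E_{j-1}\|\Delta_j\|_{m,R_j}^2\le C_m\varepsilon_j\|\psi^{j-1}\|_{m,R_j}^2$.

**Proof.** Work on $\Omega_j$, with $E$ and $\mathcal N$ formed from the shells up to $j$. Put $u_\lambda(x)=\langle\psi^{j-1}_\lambda,e_x\rangle$. Let $\pi$ be the orthogonal projection of $L_2(E)$ onto $\mathcal N$, and let $G_\lambda=\pi T_\lambda^*T_\lambda|_{\mathcal N}$. Then
$$\hat\Delta_j(\xi)=-\int\nu_{|\xi|}(x)e^{-ix\cdot\xi}dx,\qquad \nu_\lambda=G_\lambda^{-1}\pi u_\lambda.\tag{12}$$

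The projection $\pi$ acts separately on each component of $E$. Also $u_\lambda$ is orthogonal to $\varphi(\cdot-a)$ for every center $a$ of an earlier shell. So only the components meeting $\mathcal A_j$ contribute to $\pi u_\lambda$. Each of them lies within distance $2d$ of a point of $\mathcal A_j$.

We have $\partial_\lambda T_\lambda\nu=-i\omega\cdot T_\lambda(x\nu)$. Hence the $s$th derivatives of $T_\lambda$, $G_\lambda$ and $G_\lambda^{-1}$ have norms at most $C_sR_j^s$. Differentiating (12) gives
$$\|\Delta_j\|_{m,R_j}^2\le C\sum_{s\le m}R_j^{-2s}\int_1^2\|\partial_\lambda^s\nu_\lambda\|_2^2\,d\lambda\le C\sum_{a\in\mathcal A_j}\int_{|x-a|\le2d}U_{\psi^{j-1}}(x)\,dx.$$
Take the expectation of the right side and use Lemma 3.1. □

*The case $p\le2$.* The increments $\Delta_j$ are orthogonal, and $\|\psi^j\|_2\le\|\psi^0\|_2$. So $\psi^j$ converges in $L_2$ to a function $\psi$. Lemma 6.1 with $m=0$ gives
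$$\mathbf E\|\psi-\psi^0\|_2^2\le C\sum\varepsilon_j.$$
With probability tending to $1$, all $\Omega_j$ occur and $\psi\ne0$. Then $M_a\psi=0$ for every center. Since $\hat\psi$ has compact support, $\psi\in L_q$ for all $q\ge2$.

For $p>2$ it remains to show that the same $\psi$ lies in $L_q$. Now $\varepsilon_j\le R_j^{\theta-d+1}$ decreases geometrically. Lemma 6.1 and Minkowski's inequality give, for every $m$,
$$\mathbf E\|\psi^j\|_{m,R_j}^2\le C_m,\qquad \mathbf E\|\Delta_j\|_{m,R_j}^2\le C_m\varepsilon_j.\tag{13}$$
Put $\gamma=d/q-d/2=d/2-d/p$.

*The case $2<p<d$.* Here $R_j^{2\gamma}\varepsilon_j=\sigma_j$. By Hölder's inequality,
$$\|\Delta_j\|_{L_q(D_i)}\le C\,2^{(i-j)\gamma}\min(1,2^{(j-i)d})\,R_j^\gamma\|\Delta_j\|_{d,R_j}.$$
Young's inequality and (13) now give
$$\mathbf E\Big\|\sum_j|\Delta_j|\Big\|_q^q\le C\sum_j\sigma_j^{q/2}<\infty.$$

*The case $p\ge d$, $p>2$.* Here $2\theta<d$. Fix $\tau>0$ with $2\theta+d\tau<d$. Add to $\Omega_j$ the condition that, for each $i\le j$, every point of $\mathcal A_i$ is at distance at least $R_i^\tau$ from the other centers in the shells up to $i$. This costs probability at most $C\sum_{i\ge J}R_i^{2\theta+d\tau-d}$, and (13) remains valid. On $\Omega_j$, the $e_b$ from these shells now form a Riesz sequence with uniform constants.

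Put
$$F_j=\mathbf 1_{\Omega_{j-1}}\sum_{a\in\mathcal A_j}M_a\psi^{j-1},\qquad \bar F_j=\mathbf E_{j-1}F_j,\qquad \rho_j=\mathbf 1_{\Omega_j}P_j(\psi^{j-1}-F_j).$$
On $\Omega_j$ we have $-\Delta_j=(F_j-\bar F_j)+\bar F_j+\rho_j$. We first show that the last two terms are negligible.

Fix $\lambda$. Write $R=R_j$, $h=\psi_\lambda^{j-1}$ and $u(a)=\langle h,e_a\rangle$. The Riesz property gives, on $\Omega_j$,
$$\|(\rho_j)_\lambda\|^2\le C\sum_b\Big|\sum_{a\in\mathcal A_j,\ a\ne b}u(a)\langle e_a,e_b\rangle\Big|^2,$$
where $b$ runs over the shells up to $j$. For $b\in\mathcal A_j$, integrate first in $b$ and then in the other centers. By (4), these terms have total conditional mean at most $C\varepsilon_j^2\|h\|^2$.

For the earlier $b$, we may insert the indicator that $a$ is at distance at least $R^\tau$ from all earlier centers. The inner sums then form a sum of conditionally independent vectors, with coordinates indexed by $b$. By (4) and the Riesz property on $\Omega_{j-1}$, its mean has norm at most $C\varepsilon_j\|h\|$. By (2), and by (3) on dyadic annuli about $b$, its variance is at most
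$$CN_jR^{-d}\sum_b\int_{R^\tau\le|a-b|\le4R}\frac{|u(a)|^2}{|a-b|^{d-1}}\,da\le Cj\,R^{2\theta-d-\tau(d-2)}\|h\|^2.$$
This bound also dominates $\varepsilon_j^2\|h\|^2$, and (4) gives $\|\bar F_j\|_2\le C\varepsilon_j$. Hence
$$R^{2\gamma}\,\mathbf E\big(\|\rho_j\|_2^2+\|\bar F_j\|_2^2\big)\le Cj\,R^{2(\theta-d/p)-\tau(d-2)}\le CR^{-c}.\tag{14}$$
The last step holds because $\theta\le d/p$, with equality only if $p=d\ge3$.

By (13) and Lemma 3.1, the expected squares of $\|\rho_j\|_{m,R}$ and $\|\bar F_j\|_{m,R}$ are at most $C_mR^2$. For $t\ge1$ and $m\ge d$, inequality (6) gives
$$\|g\|_q\le C_m(tR)^\gamma\big(\|g\|_2+t^{-m}\|g\|_{m,R}\big).$$
Take $t$ to be a small power of $R$, and then $m$ large. Together with (14), this yields
$$\sum_j\big(\mathbf E\|\rho_j\|_q^2+\mathbf E\|\bar F_j\|_q^2\big)^{1/2}<\infty.\tag{15}$$

Finally, let $\phi\in\mathcal S_{[1/2,3]}$ satisfy $\hat\phi=1$ on $1\le|\xi|\le2$. The map $g\mapsto M_a(g*\phi)$ has norm at most $C$ from $L_1$ to $L_1(\mathbf P\times dx)$. It has norm at most $CR_j^{-(d-1)/2}$ between the corresponding $L_2$ spaces. Since $\theta=(d-1)(q-1)$, the Riesz–Thorin theorem gives
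$$\mathbf E_{j-1}\|M_a\psi^{j-1}\|_q^q\le CR_j^{-\theta}\|\psi^{j-1}\|_q^q.$$

Martingale differences satisfy $\mathbf E|\sum\xi_k|^q\le C\sum\mathbf E|\xi_k|^q$ for $1\le q\le2$ (see [4]). Apply this at each $x$ to $\sum_{i\le j}(F_i-\bar F_i)$, with one difference for each center. By (15), the numbers $A_j=\mathbf E\,\mathbf 1_{\Omega_j}\|\psi^j\|_q^q$ satisfy
$$A_j\le C+C\sum_{i\le j}\sigma_iA_{i-1}.$$
As $\sum\sigma_i<\infty$, they are bounded. By Fatou's lemma, $\psi\in L_q$ almost surely on $\bigcap\Omega_j$. This completes the proof of Theorem 2.1, and Consequence 2.2 follows. □

## 7. An inequality of Turán type on the sphere

Turán's lemma (see [10]) estimates an exponential sum on a line in terms of the number of its terms. A sphere contains no real lines, but for $d\ge3$ its complexification contains complex ones. We differentiate along these. For $d=3$, the operator $X$ below is the raising operator of Newman and Penrose [11]. The cutoff $\chi$ is a partial Bergman density, as studied in [13].

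**Theorem 7.1.** *Let $d\ge3$ and $R\ge2$. Let $F(\omega)=\sum_bc_be^{-ib\cdot\omega}$ have $n$ real frequencies, all with $|b|\ge R$. Then*
$$\Big|\int_{S^{d-1}}F\Big|^2\le C_d\,\frac{n\log R}{R}\int_{S^{d-1}}|F|^2.$$

**Proof.** We work on $SO(d)$ with normalized Haar measure. Let $g_1,\dots,g_d$ be the columns of $g\in SO(d)$, and put $\omega=g_3$ and $\zeta=g_1+ig_2$. Dot products are bilinear.

A complex combination of the infinitesimal rotations in the planes $(g_1,g_3)$ and $(g_2,g_3)$ gives a left invariant vector field $X$ with
$$X\omega=\zeta,\qquad X\zeta=0,\qquad X\bar\zeta=-2\omega.$$
Put $q_b=b\cdot\zeta$. Then $Xq_b=0$ and $iXe^{-ib\cdot\omega}=q_be^{-ib\cdot\omega}$. For even $m$, consider
$$\mathcal D=\prod_b\big(q_b^m-(iX)^m\big).$$
Its factors commute, so $\mathcal DF=0$. It equals its transpose, so $\int F\,\mathcal Dv=0$ for every smooth $v$. We shall find $v$ with $\mathcal Dv$ close to $1$.

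Let $\mathcal H_N$ be the space of homogeneous polynomials of degree $N\ge mn$ in $\zeta$, regarded as functions on $SO(d)$. Since $\zeta$ ranges over all isotropic vectors of length $\sqrt2$, its dimension $d_N$ is that of the spherical harmonics of degree $N$. Put $Q=\prod_bq_b^m$. Let $\{f_s\}$ be an orthonormal basis of the subspace $Q\mathcal H_{N-mn}$, and put
$$\chi=d_N^{-1}\sum_s|f_s|^2.$$
For a basis of the whole space $\mathcal H_N$, the corresponding function equals $1$, by invariance. Hence $0\le\chi\le1$, $\|f_s\|_\infty^2\le d_N$, and
$$\|1-\chi\|_2^2\le\int(1-\chi)=1-d_{N-mn}/d_N\le Cmn/N.\tag{16}$$

The function $\chi/Q$ is smooth. Since $X$ annihilates polynomials in $\zeta$,
$$\mathcal D(\chi/Q)-\chi=d_N^{-1}\sum_s\sum_{B\ne\emptyset}(-1)^{|B|}\frac{f_s}{\prod_{b\in B}q_b^m}\,(iX)^{m|B|}\bar f_s,\tag{17}$$
where $B$ runs over the subsets of the frequencies. Fix $s$ and $B$, and put $k=m|B|$ and $\rho=\sqrt{k/N}\le1$.

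The flow of $X$ carries $\bar\zeta$ to $\bar\zeta-2t\omega-t^2\zeta$. For complex $t$ this vector is isotropic and has length $\sqrt2(1+|t|^2)$. By homogeneity and Cauchy's estimate on $|t|=\rho$,
$$|X^k\bar f_s|\le k!\,\rho^{-k}(1+\rho^2)^N\|f_s\|_\infty\le(e\sqrt{Nk})^k\|f_s\|_\infty.\tag{18}$$

To estimate the quotient, let $z=\sum_{r\ge3}z_rg_r$ with complex $z_r$. The vector $\zeta+2z-(z\cdot z)\bar\zeta$ is isotropic and has length at most $\sqrt2(1+|z|^2)$. Evaluate $f_s$ and $q_b$ at this vector. On the torus $|z_r|=\rho$ we have $|f_s|\le C^k\|f_s\|_\infty$.

The function $q_b$ is a quadratic polynomial in $z$, with constant term $b\cdot\zeta$ and linear part $2b\cdot z$. One of these coefficients has modulus at least $c|b|$. Each coefficient of a polynomial of bounded degree is at most a constant times its geometric mean on the unit torus (Mahler's inequality). So the mean of $\log|q_b|$ on our torus is at least $\log(c\rho R)$. The quotient is a polynomial in $z$, and the submean inequality at $z=0$ gives
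$$\Big|f_s\Big/\prod_{b\in B}q_b^m\Big|\le\big(C/(\rho R)\big)^k\|f_s\|_\infty.\tag{19}$$

Combining (17)–(19), we find
$$|\mathcal D(\chi/Q)-\chi|\le d_N\big[(1+(C_0N/R)^m)^n-1\big].$$
We may assume that $n\log R/R$ is small, since otherwise the theorem is trivial. Take $N=\lfloor R/(2C_0)\rfloor$, and take an even $m\asymp\log R$ so large that the last bound is at most $1/R$. Then $mn\le N$, and by (16),
$$\Big|\int F\Big|\le\|F\|_2\,\|1-\mathcal D(\chi/Q)\|_2\le C\sqrt{n\log R/R}\;\|F\|_2.\qquad\square$$

**Proof of Theorem 2.3.** For part 2, it suffices by density to treat $f\in C_c$. Let $P_\lambda$ be the projection onto the span of the $e_a$, for any admissible choice of centers. Apply Theorem 7.1 to the frequencies $\lambda(a-x)$. For fixed $\lambda$ it shows that $\|P_\lambda e_x\|\to0$, uniformly in the centers and in $x\in\operatorname{supp}f$. Since $f_\lambda=\int f(x)e_x\,dx$, we get $\|P_\lambda f_\lambda\|\to0$. Dominated convergence in $\lambda$ completes part 2.

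Part 1 uses coalescing collinear centers, as in Uzkov's superdirective antenna [15]. By density, it suffices to treat a function $g\in L_2$ that is radial about some point and has spectrum in $|\xi|\le\Lambda$. For a unit vector $v$, Taylor's formula gives
$$\Big\|g-\sum_{k<n}\frac{(2R)^k}{k!}(\partial_v^kg)(\cdot-2Rv)\Big\|_2\le\frac{(2R\Lambda)^n}{n!}\|g\|_2\to0.$$
The sum is a limit, as $t\to0$, of linear combinations of the $n$ translates $g(\cdot-(2R+kt)v)$, $0\le k<n$. For large $R$, their centers lie outside the ball of radius $R$. □

## 8. The proof of Theorem 2.4

For part 1, let $f^1,f^2,\dots$ be dense in $L_2$. By Theorem 2.3, there are radii $r_i\ge2^i$ and sets of at most $r_i\log r_i$ centers with $|a|\ge r_i$ whose radial functions approximate $f^i$ within $1/i$. The union of these sets has the required properties.

For part 2 we need one more estimate. Let $\Pi_L$ be the projection of $H$ onto the harmonics of degree at most $L$.

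**Lemma 8.1.** *Let $d=3$. Let $F$ be a sum of $n\le r$ exponentials with real frequencies $|b|\le r$. Then $\|F-\Pi_LF\|\le8r^2L^{-1}\|F\|$.*

**Proof.** Let $\|F\|=1$, let $F_l$ be its harmonic components, and put $\Lambda^{2n}=\sum(l+1)^{2n}\|F_l\|^2$. The standard formula for the raising operator of $SO(3)$ is
$$\|X^kF\|^2=\sum_{l\ge k}\frac{(l+k)!}{(l-k)!}\|F_l\|^2.$$
By Hölder's inequality, $\|X^kF\|\le\Lambda^k$ for $k\le n$. For $k=n$ and $l+1\ge4n^2$, the coefficient is at least $(l+1)^{2n}/2$. So if $\Lambda\ge8n^2$, then $\|X^nF\|\ge\Lambda^n/2$.

In that case the equation $\prod_b(iX-q_b)F=0$ gives $1/2\le\sum_{k=1}^n(nr/\Lambda)^k$, whence $\Lambda\le3nr$. In all cases $\Lambda\le8r^2$, and the lemma follows. □

Choose $\kappa>1$ with $\kappa^2\alpha<1$, and an integer $k$ with $3k(1-1/\kappa)\ge1$. An integer $s\ge2$, depending only on $\alpha$, will be fixed below. Let $d\ge3ks$. After a translation and a dilation, $\sum|a|^{-\alpha}$ is as small as we wish.

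Choose $ks$ mutually orthogonal three-dimensional subspaces, arranged in $s$ groups of $k$, and rotate them together at random. The probability that all $k$ projections of $a$ in a given group are shorter than $|a|^{1/\kappa}$ is at most $C|a|^{-1}$. So we can fix the subspaces so that this happens for no center and no group.

Put $r_i=2^{\kappa^i}$. There are at most $r_{i+1}^\alpha=r_{i-1}^{\kappa^2\alpha}$ centers with $r_i\le|a|<r_{i+1}$. Assign each of them to a subspace in group $i\bmod s$ on which its projection has length at least $r_{i-1}$.

Fix one subspace, and let $\lambda\in[1,2]$. Let $V_i\subset L_2(S^2)$ be spanned by the exponentials of the projected centers assigned to it from the $i$th range. Only large indices $i$ occur, and they differ by multiples of $s$. By Theorem 7.1 there is $0<\epsilon<1/\kappa$, depending only on $\alpha$, such that
$$\|P_{V_i}e_x\|\le Cr_i^{-\epsilon}\qquad\text{for }|x|\le r_{i-1}/2.$$

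By Lemma 4.1 and (4), a spherical polynomial $g$ of degree $L\ge1$ is an integral of the $e_x$, $|x|\le CL$, against a measure of total variation at most $CL\|g\|$. Take $L=r_i^{\epsilon/2}$. Let $F$ be a unit vector that is constant or lies in $V_{i'}$, $i'\le i-s$. Lemma 8.1 gives
$$\|P_{V_i}F\|\le C\big(Lr_i^{-\epsilon}+r_{i-s+1}^2/L\big)\le Cr_i^{-\epsilon/4},$$
provided that $2\kappa^{1-s}\le\epsilon/4$. This fixes $s$.

The sum of these bounds over all pairs of spaces is less than $1/2$. Hence $\|1-\sum F_i\|^2\ge1/2$ for all finite sums with $F_i\in V_i$, and for all $\lambda\in[1,2]$. By Section 3, the projected centers have an annihilator in $L_2(\mathbf R^3)$.

Take the tensor product of these $ks$ annihilators, together with a nonzero $L_2$ function of any remaining variables. The restriction of $g(|x-a|)$ to a translate of one of the subspaces is radial about the projection of $a$. By Fubini's theorem, the product annihilates $\mathcal R(\mathcal A)$. □
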